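# Minimax Estimation of the Hessian from Consensus Errors in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the Hessian of a federated risk can be estimated from the gradients that a decentralized run has already computed. Consider $K$ heterogeneous clients, $T$ steps of size $\eta_t\asymp t^{-\alpha}$ and Lipschitz Hessians. For networks with a spectral gap and with either bounded degrees or local updates, the minimax rate is shown to be
$$\min\Big\{\Big(\sum_{t\le T}\eta_t\Big)^{-1/2},\;K^{-\alpha/(4\alpha-1)}\Big\}\qquad\text{for all }K\le T^{4\alpha-1}.$$
The rates for higher smoothness are also derived. The first term is the known limit for a single trajectory. The second comes from the consensus error and is attained by a one-pass estimator that uses only the early iterates. Under exact averaging no estimator improves on the first term, and in dimension at least two none is consistent once $K$ is large enough. Consequences for covariance estimation and one-step estimation are given.

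## 1. Introduction

The averaged iterate of stochastic gradient descent (SGD) is asymptotically normal with covariance $H^{-1}SH^{-1}$, where $H$ is the Hessian of the risk at its minimizer and $S$ is the covariance of the gradient noise (Ruppert (1988), Polyak and Juditsky (1992)). The matrix $S$ is easily estimated from the gradients. The matrix $H$ is harder, since sample Hessians can be costly and are unavailable for losses such as that of quantile regression.

Several estimators therefore use the trajectory alone. These include the batch-means estimators of Chen et al. (2020) and Zhu, Chen and Wu (2023) and the de-biased estimator of Wei et al. (2026). Regressing gradients on iterates goes back to Lai and Robbins (1979) and Ruppert (1988). Ni and Huo (2026) proved that such a regression attains the rate $T^{-(1-\alpha)/2}$ for $\alpha<1$ and that this rate is minimax; see also Belomestny, Naumov and Samsonov (2026). The rate is slow because converging iterates form a poor regression design.

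In decentralized federated learning (DFL), each client runs SGD on its own data and averages with its neighbors. Gu and Chen (2024) developed inference for DFL with a diverging number $K$ of heterogeneous clients. They proposed a pooled regression estimator of $H$ and proved its consistency for $K=o(T^\alpha)$ when $\alpha<1$, with a similar restriction when $\alpha=1$. The consensus error, that is, the deviation of the local iterates from their average, is an obstacle in their analysis, and the early iterates are discarded to reduce it. Later work gave Gaussian approximations (Bonnerjee, Karmakar and Wu (2025)) and constant-step expansions of the bias and variance (Versini, Mangold and Dieuleveut (2026)). Li, Lei and Wu (2026) showed that the consensus error can dominate a client's fluctuations and make them non-Gaussian.

A client that disagrees with the others, however, evaluates its gradient at a new point. We ask whether these evaluations reveal curvature that a centralized run cannot see, and how much.

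We answer by determining the minimax rate (Theorems 1 and 2). For example, take $K=T$ and Lipschitz Hessians. On a sparse network the rate is $T^{-3/8}$ for $\alpha=3/4$ and $T^{-1/3}$ for $\alpha=1$. With the same data and exact averaging, no estimator beats $T^{-1/8}$ and $(\log T)^{-1/2}$, respectively. Moreover, some upper restriction on $K$ is necessary for consistency under exact averaging (Theorem 3), whereas none is needed on a sparse network. The separation carries over to the estimation of the parameter itself (Theorem 4).

Two ingredients are borrowed. The balance between bias and variance is that of finite-difference stochastic approximation (Kiefer and Wolfowitz (1952), Fabian (1967)), although here the perturbations cannot be chosen. Our regression weights are a blockwise variant of the decorrelating weights of Deshpande et al. (2018).

Section 2 gives the setting. Section 3 constructs the estimator, and Section 4 states the lower bounds. Section 5 treats inference, and Section 6 discusses limitations. All proofs are in the Appendix.

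## 2. Preliminaries

Client $k$ has loss $f_k(\theta;\xi^k)$ and risk $F_k(\theta)=\mathrm E f_k(\theta;\xi^k)$ on $\mathbb R^d$. The federated risk is $F=K^{-1}\sum_kF_k$, with minimizer $\theta^*$ and Hessian $H=\nabla^2F(\theta^*)$. Client weights $w_k\asymp K^{-1}$ are covered by absorbing $Kw_k$ into $f_k$. We write $|\cdot|$ for the Euclidean and spectral norms, put $\mathbf J=K^{-1}\mathbf 1\mathbf 1^\top$, and use a bar for averages over clients.

### 2.1. The connection network and the DFL algorithm

Let $\mathbf C=(c_{kl})$ be the connection matrix and $\tau\ge1$ the synchronization period. Put $W_t=\mathbf C$ if $\tau$ divides $t$, and $W_t=I$ otherwise. Starting from a common $\theta_0$,
$$\theta_t^k=\sum_l(W_t)_{kl}\big(\theta_{t-1}^l-\eta_tg_t^l\big),\qquad g_t^l=\nabla f_l(\theta_{t-1}^l;\xi_t^l),\qquad 1\le t\le T, \tag{1}$$
where $T\ge 2$ and the $\xi_t^l$ are independent copies of $\xi^l$, independent across clients. Unbiased subgradients are allowed. An *estimator* is any function of the iterates and gradients in (1).

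Fix an integer $q\ge1$, which will measure smoothness.

**Assumption 2.1.** The matrix $\mathbf C$ is symmetric with nonnegative entries, $\mathbf C\mathbf 1=\mathbf 1$, and $|\mathbf C-\mathbf J|\le\rho$ for a constant $\rho\in(0,1)$.

**Assumption 2.2.** Either $\tau\ge q+1$, or $\min_k\sum_lc_{kl}^2\ge\kappa$ for a constant $\kappa>0$.

**Remark.** The second alternative holds if the degrees are bounded, by the Cauchy–Schwarz inequality. It also holds if the self-weights $c_{kk}$ are bounded below. For $q=1$, the first alternative covers local SGD with a central server and two or more local steps.

### 2.2. The class of problems

Let $\epsilon_k(\theta)=\nabla f_k(\theta;\xi^k)-\nabla F_k(\theta)$, $S_k=\operatorname{Cov}\epsilon_k(\theta^*)$ and $S=K^{-1}\sum_kS_k$. Fix $0<\mu<L$ and $M\ge\sqrt d$. The class $\mathcal P_q$ consists of the problems that satisfy the next two assumptions for every $k$.

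**Assumption 2.3.** The risk $F_k$ is $C^{q+2}$, $\mu I\preceq\nabla^2F_k\preceq LI$, and the derivatives of orders $3,\dots,q+2$ are bounded by $M$. Also $|\nabla F_k(\theta^*)|\le M$ and $|\theta_0-\theta^*|\le M$.

**Assumption 2.4.** $S_k\succeq M^{-1}I$. For all $\theta$ and $p\ge2$, with $r=|\theta-\theta^*|$,
$$(\mathrm E|\epsilon_k(\theta)|^p)^{1/p}\le Mp^2(1+r),\qquad \mathrm E|\epsilon_k(\theta)-\epsilon_k(\theta^*)|^2\le M(r+r^2).$$

The case $q=1$ corresponds to Lipschitz Hessians. Only the risks need to be smooth, and the term $Mr$ permits discontinuous sample gradients such as those of the quantile loss. The local minimizers, Hessians and noise laws may all differ across clients.

**Assumption 2.5.** $\eta_t=D(t+\gamma)^{-\alpha}$ with $D,\gamma>0$, $1/2<\alpha\le1$ and $L\eta_1\le1/2$. If $\alpha=1$, then $D\mu>1$.

Assumptions 2.1 and 2.3–2.5 hold throughout, while Assumption 2.2 is used only where stated. The constants $c,C$ and those in $\lesssim$ and $\asymp$ may depend on $d,q,\tau$ and the constants in the assumptions. They do not depend on $K$, $T$, the network or the problem. Define
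$$s_T=\sum_{t=1}^T\eta_t,\qquad h_t=\eta_t+\sqrt{\eta_t/K},\qquad \nu=2(q+1)\alpha-1,\qquad \psi=\min\{s_T^{-1/2},\,K^{-q\alpha/\nu}\}.$$
Thus $s_T\asymp T^{1-\alpha}$ for $\alpha<1$ and $s_T\asymp\log T$ for $\alpha=1$.

## 3. One-pass estimation of the Hessian matrix

We first motivate the construction. Between steps $n$ and $2n$, the clients evaluate $nK$ gradients at distance of order $h_n$ from $\theta^*$. A polynomial fit of degree $q$ should estimate $H$ with bias $h_n^q$ and standard error $(nKh_n^2)^{-1/2}$. These balance at $n=K^{1/\nu}$.

Heterogeneity obstructs the obvious fits. A pooled regression weights each local Hessian by that client's design covariance. Separate regressions avoid this, but each has noise of order $(n\eta_n^2)^{-1/2}$, which diverges. They are also biased, because a client's noise moves its later design points. Averaging over clients removes the noise but not the bias, a difficulty familiar from dynamic heterogeneous panels (Pesaran and Smith (1995)). We therefore use weights that depend only on the past and still invert each client's design almost exactly.

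Fix $n\le T/2$ and put $h=h_n$. Starting at time $n$, lay down consecutive blocks $\mathcal B_1,\dots,\mathcal B_N$ of lengths $m_i=\lfloor n/(2i^2)\rfloor$, where $N=\lfloor\sqrt{n/2}\rfloor$. They fit inside $[n,2n)$. Let $\phi(y)$ be the vector of all monomials of degree at most $q$ in $y\in\mathbb R^d$, including the constant $1$. Client $k$ forms
$$y_t=\frac{\theta_t^k-\theta_n^k}{h},\qquad z_t=\phi(y_t),\qquad A_i=\frac1{m_i}\sum_{t\in\mathcal B_i}\frac{z_tz_t^\top}{|z_t|^2},\qquad Y_i=\frac1{m_i}\sum_{t\in\mathcal B_i}\frac{g_{t+1}^kz_t^\top}{|z_t|^2}.$$
With $R_0=I$ and $R_i=(I-A_i)R_{i-1}$, it then computes
$$\widehat\Gamma_k=\sum_{i=1}^NY_iR_{i-1},\qquad \widehat G_k(\theta)=\widehat\Gamma_k\,\phi\Big(\frac{\theta-\theta_n^k}{h}\Big). \tag{2}$$
One global synchronization yields $\bar\theta_n$ and the polynomial $\widehat G=K^{-1}\sum_k\widehat G_k$. The estimator is
$$\widehat H_{q,n}=\nabla\widehat G(\tilde\theta),\qquad \tilde\theta\in\arg\min_\theta\big\{|\widehat G(\theta)|+|\theta-\bar\theta_n|^{q+1}\big\}. \tag{3}$$
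For $q=1$ the Jacobian $\nabla\widehat G$ is constant, so $\tilde\theta$ is not needed, and each client stores $O(d^2)$ numbers.

When $\alpha=1$ and $K$ is very small, we use the classical regression instead. With sums over $T^{1/4}\le t\le T^{1/2}$, let
$$\widehat H^{\rm av}=\Big\{\sum\bar g_{t+1}(\bar\theta_t-\bar\theta_T)^\top\Big\}\Big\{\sum(\bar\theta_t-\bar\theta_T)(\bar\theta_t-\bar\theta_T)^\top\Big\}^{-1}.$$
It is set to zero if it is undefined or its norm exceeds $2L$.

**Theorem 1.** *The following bounds hold uniformly over $\mathcal P_q$.*

*(i) Under Assumption 2.2, for every $K$ and $T$, with $n=\lfloor\min\{K^{1/\nu},T/2\}\rfloor$,*
$$\mathrm E|\widehat H_{q,n}-H|\lesssim K^{-q\alpha/\nu}+T^{-q\alpha}.$$

*(ii) If $\alpha<1$ and $K\le\sqrt T$, then $\mathrm E|\widehat H_{1,\lfloor T/2\rfloor}-H|\lesssim s_T^{-1/2}$.*

*(iii) If $\alpha=1$ and $K\le(\log T)^2$, then $\mathrm E|\widehat H^{\rm av}-H|\lesssim s_T^{-1/2}$.*

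*Under Assumption 2.2, let $\widehat H$ be the applicable estimator with the smallest bound. Then $\mathrm E|\widehat H-H|\lesssim\psi+T^{-q\alpha}$.*

**Remark.** The estimator $\widehat H$ is consistent as $T\to\infty$ with no restriction on $K$. When $K\le(T/2)^\nu$, the estimator in (i) uses only the first $2K^{1/\nu}$ steps. For $K=T$, $q=1$ and $\alpha=3/4$, these are the first $2\sqrt T$ steps, which would ordinarily be discarded as warm-up.

## 4. Lower bounds and the role of the network

For a given network and period, let $\mathcal R=\inf_{\widetilde H}\sup_{\mathcal P_q}\mathrm E|\widetilde H-H|$, where the infimum is over all estimators.

**Theorem 2.** *For every network, period, $K$ and $T$, we have $\mathcal R\gtrsim\psi$. Consequently, under Assumption 2.2 and for all $K\le T^{2(q+1)\alpha-1}$,*
$$\mathcal R\asymp\min\Big\{s_T^{-1/2},\;K^{-q\alpha/\{2(q+1)\alpha-1\}}\Big\}.$$

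For $K=1$ and $\alpha<1$ this is the rate of Ni and Huo (2026). The lower bound uses identical clients, so heterogeneity costs nothing in the rate. For $\alpha=1$ the second term is $K^{-q/(2q+1)}$ in every dimension $d$.

The next result shows that the gain is due to the disagreement among clients.

**Theorem 3.** *Let $\tau=1$.*

*(i) For every network, $\mathcal R\gtrsim(s_T+\operatorname{tr}\mathbf C^2)^{-1/2}$.*

*(ii) If $\mathbf C=\mathbf J$ and $d\ge2$, there is a constant $\Lambda$ such that $\mathcal R\gtrsim1$ whenever $\log K\ge\Lambda s_T$.*

**Remark.** If all entries of $\mathbf C$ are $O(1/K)$, then $\operatorname{tr}\mathbf C^2=O(1)$, and by (i) no number of clients improves the single-trajectory rate. By (ii), additional clients can even destroy consistency. For $\alpha=1$ this happens at a fixed power of $T$. The reason is that exact averaging suppresses the noise that moves the iterate off its deterministic path. A tiny smooth perturbation of the risk can then conceal the curvature transverse to that path.

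## 5. Statistical inference and the one-step estimator

Let $\widehat S$ be the average over clients of the sample covariance matrices of $\{g_t^k:T/2<t\le T\}$. Put $\Sigma=H^{-1}SH^{-1}$ and $\widehat\Sigma=\widehat H^{-1}\widehat S\widehat H^{-\top}$. Limits are taken as $T\to\infty$ along any sequence of problems in $\mathcal P_q$.

**Corollary 1.** *Suppose that Assumption 2.2 holds and that $|\operatorname{Cov}\epsilon_k(\theta)-S_k|\le M(r+r^2)$ for all $k$ and $\theta$, where $r=|\theta-\theta^*|$. Then $\widehat\Sigma-\Sigma=O_p(\psi+T^{-\alpha})$ for every $K$. No estimator has error $o_p(\psi)$ uniformly over these problems, so the rate is optimal for $K\le T^{\nu/q}$.*

For $\alpha=1$, consider the one-step estimator of Gu and Chen (2024) with $\widehat H$ in place of the sample Hessians, together with its benchmark:
$$\hat\theta^{\rm os}=\frac1T\sum_{t=1}^T\big(\bar\theta_{t-1}-\widehat H^{-1}\bar g_t\big),\qquad \theta^\circ=\theta^*-\frac{H^{-1}}{KT}\sum_{t,k}\nabla f_k(\theta^*;\xi_t^k).$$
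Here $\theta^\circ$ is the linear approximation of the full-sample M-estimator.

**Theorem 4.** *Let $\alpha=1$.*

*(i) Under Assumption 2.2 and for $K\le T$,*
$$\sqrt{KT}\,(\hat\theta^{\rm os}-\theta^\circ)=O_p\big(\psi+\sqrt{K/T}\,\log T\big).$$
*In particular, $\sqrt{KT}\,\Sigma^{-1/2}(\hat\theta^{\rm os}-\theta^*)\xrightarrow{d}\mathcal N(0,I)$ if $K(\log T)^2=o(T)$.*

*(ii) If $\tau=1$ and $\operatorname{tr}\mathbf C^2\le M$, then for every estimator $\hat\theta$ there is a problem in $\mathcal P_q$ for which $\theta^\circ$ equals the full-sample M-estimator and*
$$\mathrm P\big(\sqrt{KT}\,|\hat\theta-\theta^\circ|\ge c(\log T)^{-1/2}\big)\ge1/4.$$

Part (i) and Corollary 1 justify the usual $\chi^2_d$ confidence regions using gradients alone. For $K=T^{3/5}$ and $q=1$, a sparse network reproduces the benchmark to within $O_p(T^{-1/5}\log T)$ standard errors. Exact averaging cannot guarantee better than order $(\log T)^{-1/2}$.

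## 6. Discussion

The consensus error slows optimization, but it also supplies a regression design, and Theorem 2 gives the exact order of what that design is worth. Several cases remain unsettled. For $K>T^\nu$ we prove the upper bound $T^{-q\alpha}$ and do not claim that it is optimal. The sharp rate is also left open for networks of intermediate degree, a vanishing spectral gap and a growing period $\tau$. Global strong convexity and moments of all orders are stronger conditions than those of Gu and Chen (2024). Finally, the constants have not been optimized, and finite-sample performance has not been examined.

## Appendix: Proofs

Let $\mathcal F_t$ be generated by the data up to step $t$. Put
$$x_t^k=\theta_t^k-\theta^*,\qquad \epsilon_t^k=g_t^k-\nabla F_k(\theta_{t-1}^k),\qquad \epsilon_t^{k*}=\nabla f_k(\theta^*;\xi_t^k)-\nabla F_k(\theta^*).$$
For a client-indexed quantity, let $\|X\|_p=(K^{-1}\sum_k\mathrm E|X^k|^p)^{1/p}$. Equivalently, $k$ is drawn uniformly and independently of the data, and probabilities of client-indexed events are understood in the same way.

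Write $X=O_*(a)$ if $\|X\|_p\le C_pa$ for every $p\ge2$. Such bounds multiply by Hölder's inequality. By Jensen's inequality, they are preserved by conditional expectations and by mixing with doubly stochastic matrices.

We use the standard inequality
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2\qquad\text{if }\mathrm E(Y\mid X)=0. \tag{4}$$
It holds because $u\mapsto\|X+uY\|_p^2$ has derivative zero at $0$ and second derivative at most $2(p-1)\|Y\|_p^2$. All martingale bounds below follow by iterating (4).

### A.1. Moment bounds

**Lemma 1.** *We have $x_t^k-\bar x_t=O_*(\eta_t)$, $x_t^k=O_*(h_t)$, $\bar\epsilon_t=O_*(K^{-1/2})$ and*
$$\bar g_t=H\bar x_{t-1}+\bar\epsilon_t+O_*(\eta_t). \tag{5}$$

*Proof.* Apply
$$|a+b|^p\le|a|^p+p|a|^{p-2}\langle a,b\rangle+C(|a|^{p-2}|b|^2+|b|^p)$$
to each local step, and use $\langle x,\nabla F_k(\theta^*+x)\rangle\ge\mu|x|^2-M|x|$. Young's and Jensen's inequalities give
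$$\|x_t\|_p^p\le(1-\mu\eta_t+C\eta_t^2)\|x_{t-1}\|_p^p+C\eta_t.$$
Hence $x_t^k$, $g_t^k$ and $\epsilon_t^k$ are $O_*(1)$, and (4) gives the bound on $\bar\epsilon_t$.

By Riesz–Thorin interpolation between $\ell^2$ and $\ell^\infty$, the matrix $\mathbf C^i-\mathbf J$ has norm at most $2\rho^{2i/p}$ on $\ell^p$. Since
$$x_t-\mathbf Jx_t=-\sum_{j\le t}\eta_j(W_t\cdots W_j-\mathbf J)g_j,$$
we get $\|x_t-\mathbf Jx_t\|_p\lesssim\sum_{j\le t}\eta_j\rho^{2(t-j)/(p\tau)}\lesssim\eta_t$. It follows that
$$\bar g_t=\nabla F(\bar\theta_{t-1})+\bar\epsilon_t+O_*(\eta_t),$$
with an $\mathcal F_{t-1}$-measurable remainder.

Fix $\mu'\in(0,\mu)$, with $D\mu'>1$ if $\alpha=1$. As $\bar x_t=\bar x_{t-1}-\eta_t\bar g_t$, inequality (4) shows that $u_t=\|\bar x_t\|_p$ satisfies, for large $t$,
$$u_t^2\le\{(1-\mu\eta_t)u_{t-1}+C\eta_t^2\}^2+C\eta_t^2/K\le(1-2\mu'\eta_t)u_{t-1}^2+C\eta_th_t^2.$$
For large $t$ we also have $h_{t-1}^2/h_t^2\le1+2\alpha/t+O(t^{-2})$ and $2\mu'\eta_t-2\alpha/t\ge c\eta_t$. Induction gives $u_t\lesssim h_t$. Finally, (5) follows from Taylor's theorem and $h_t^2\lesssim\eta_t$. ∎

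### A.2. The local designs are nondegenerate

**Lemma 2.** *Let $U=U_1+\dots+U_q$, where the $U_j$ are independent, $\operatorname{Cov}U_j\succeq c_0I$ and $\mathrm E|U_j|^4\le C_0$. There is $c=c(c_0,C_0,d,q)>0$ such that*
$$\mathrm P\big(|P(U)|>c,\ |U|<1/c\big)\ge c$$
*for every polynomial $P$ of degree at most $q$ whose coefficient vector has norm one.*

*Proof.* Otherwise there is a counterexample for each $c=1/m$. Pass to a subsequence along which the polynomials converge and the laws of the $U_j$ converge weakly. The limit laws have covariance at least $c_0I$ by uniform integrability. In the limit, $P\ne0$ and $P(U)=0$ almost surely. Thus $P$ vanishes on the sum of the supports of the $U_j$.

Let $j=\deg P$, which must be positive. For $i\le j$, let $v_i$ be a difference of two support points of $U_i$. The iterated finite difference of $P$ along $v_1,\dots,v_j$ is the constant $\nabla^jP[v_1,\dots,v_j]$, which must therefore vanish. For each $i$ the possible $v_i$ span $\mathbb R^d$. Hence $\nabla^jP=0$, a contradiction. ∎

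The next two lemmas concern cases (i) and (ii) of Theorem 1. In case (ii) we take $q=1$, as we may since $\mathcal P_q\subset\mathcal P_1$. Let $\ell=q$ in case (i) and $\ell=\lceil1/\eta_n\rceil$ in case (ii). Call $t\in[n+\ell,2n)$ *active* if $t\equiv-1\pmod\tau$.

**Lemma 3.** *At each active time, $y_t=a+U+e$, where:*

- *$a$ is $\mathcal F_{t-\ell}$-measurable and $a=O_*(1)$;*
- *for every client, $U$ is independent of $\mathcal F_{t-\ell}$ and satisfies the conditions of Lemma 2 with uniform constants;*
- *$\mathrm E(|e|\mid\mathcal F_{t-\ell})=O_*(n^{-c})$.*

*Proof. Case (i).* Here $n^\alpha\le n^\nu\le K$, so $h\asymp\eta_n$. Write $g_j^l=\nabla F_l(\theta^*)+\epsilon_j^{l*}+r_j^l$. Then
$$\mathrm E(|r_j^l|\mid\mathcal F_{j-1})\lesssim|x_{j-1}^l|+|x_{j-1}^l|^{1/2}=O_*(\sqrt h).$$
Unroll the last $q$ steps of (1), and put
$$U=\sum_{j=t-q+1}^tU_j,\qquad U_j=-\frac{\eta_j}h\sum_l(W_t\cdots W_j)_{kl}\,\epsilon_j^{l*}.$$
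Let $e$ be the same sum with $r_j^l$ in place of $\epsilon_j^{l*}$. The rest, $a$, is $\mathcal F_{t-q}$-measurable and is $O_*(1)$ by Lemma 1.

The $U_j$ are independent and have bounded fourth moments. Also $W_t\cdots W_j=\mathbf C^i$ for some $i\le q$, so $\operatorname{Cov}U_j\succeq c(\mathbf C^{2i})_{kk}I$. If $\tau\ge q+1$, then $i=0$ because $t$ is active. Otherwise, Jensen's inequality for the spectral measure of $\mathbf C$ at $k$ gives $(\mathbf C^{2i})_{kk}\ge\{(\mathbf C^2)_{kk}\}^i\ge\kappa^q$.

*Case (ii).* Here $K\eta_n\lesssim n^{1/2-\alpha}$, so $h\asymp\sqrt{\eta_n/K}$ and $\eta_n/h\lesssim n^{-c}$. Let $\Phi_j=\prod_{i=j+1}^t(I-\eta_iH)$. Then $cI\preceq\Phi_j\preceq I$ for $t-\ell\le j\le t$. Lemma 1 gives
$$x_t^k=\Phi_{t-\ell}\bar x_{t-\ell}-\sum_{j=t-\ell+1}^t\eta_j\Phi_j\bar\epsilon_j+O_*(\eta_n).$$
Take $a=(\Phi_{t-\ell}\bar x_{t-\ell}-x_n^k)/h$ and $U=-h^{-1}\sum_j\eta_j\Phi_j\bar\epsilon_j^{\,*}$. Since $\ell\eta_n^2/(Kh^2)\asymp1$, we have $\operatorname{Cov}U\succeq cI$ and $U=O_*(1)$.

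The remainder $e$ is $O_*(\eta_n/h)$ plus the martingale $-h^{-1}\sum_j\eta_j\Phi_j(\bar\epsilon_j-\bar\epsilon_j^{\,*})$. By Assumption 2.4, the second moment of this martingale given $\mathcal F_{t-\ell}$ is $O_*(h)$. ∎

**Lemma 4.** *For every $Q>0$, $R_i=O_*((i+1)^{-Q})$ uniformly in $0\le i\le N$.*

*Proof.* Since $0\preceq A_i\preceq I$, the sequence $|R_i|$ is nonincreasing and at most one. We may therefore assume that $n$ is large.

Let $t$ be active and put $\Pi_t=z_tz_t^\top/|z_t|^2$. For a unit vector $v$, the polynomial $u\mapsto v^\top\phi(a+u)$ has coefficient norm between $c(1+|a|)^{-q}$ and $C(1+|a|)^q$. By Lemma 2, with conditional probability at least $c$ given $\mathcal F_{t-\ell}$, both $|U|\lesssim1$ and $|v^\top\phi(a+U)|\gtrsim(1+|a|)^{-q}$. On bounded sets this polynomial has Lipschitz constant $\lesssim(1+|a|)^q$.

For a small constant $c_1$, let
$$E_t=\big\{\mathrm E(|e|\mid\mathcal F_{t-\ell})\le c_1(1+|a|)^{-2q}\big\}.$$
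On $E_t$, Markov's inequality shows that, with conditional probability at least $c/2$, both $|v^\top z_t|\gtrsim(1+|a|)^{-q}$ and $|z_t|\lesssim(1+|a|)^q$. Hence
$$\mathrm E(\Pi_t\mid\mathcal F_{t-\ell})\succeq\pi_tI\ \text{ on }E_t,\qquad \pi_t=c_2(1+|a|)^{-4q}.$$
By Lemma 3, $1/\pi_t=O_*(1)$, and $\mathrm P(E_t^c)$ decays faster than any power of $n$.

Choose $b\in(0,1/8]$ with $\ell\lesssim n^{1-8b}$. For $j\le n^b$ we have $m_j\gtrsim n^{1-2b}$, so at least a fraction $1/(2\tau)$ of $\mathcal B_j$ is active. Let
$$\Delta_j=\frac1{m_j}\sum_{t\in\mathcal B_j\text{ active}}\{\Pi_t-\mathrm E(\Pi_t\mid\mathcal F_{t-\ell})\}.$$
Splitting the sum by residues modulo $\ell$ gives $\ell$ martingales with bounded increments. Thus $\Delta_j=O_*(\sqrt{\ell/m_j})$ and $\sum_{j\le n^b}|\Delta_j|=O_*(n^{-2b})$.

Outside an event whose probability decays faster than any power of $n$, this last sum is at most one and every $E_t$ holds. Let $\pi_{(j)}$ be the mean of $\pi_t$ over the active times in $\mathcal B_j$. Outside the exceptional event, for $1\le i\le n^b$,
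$$|R_i|\le\prod_{j\le i}\{1-\lambda_{\min}(A_j)\}\le\exp\Big(1-\frac1{2\tau}\sum_{j\le i}\pi_{(j)}\Big)\lesssim i^{-Q}\Big(\frac1i\sum_{j\le i}\pi_{(j)}\Big)^{-Q}.$$
The last factor is $O_*(1)$ by Jensen's inequality. As $|R_i|\le1$ on the exceptional event, the claim holds for $i\le n^b$. It extends to $i\le N\le\sqrt n$ by monotonicity, because $Q$ is arbitrary. ∎

### A.3. Proof of Theorem 1

Let $G_k$ be the Taylor polynomial of degree $q$ of $\nabla F_k$ at $\theta^*$, and let $G=K^{-1}\sum_kG_k$. Write $G_k(\theta)=\Gamma_k\phi((\theta-\theta_n^k)/h)$, so that $\Gamma_k=O_*(1)$. By Lemma 1,
$$g_{t+1}^k=\Gamma_kz_t+b_t^k+\epsilon_{t+1}^k,\qquad b_t^k=O_*(h^{q+1}).$$
For $t\in\mathcal B_i$, put $\omega_t^k=z_t^\top R_{i-1}/(m_i|z_t|^2)$. This row vector is $\mathcal F_t$-measurable. It is $O_*(1/n)$ by Lemma 4, since $|z_t|\ge1$ and $m_i\ge n/(4i^2)$. The telescoping identity $\sum_iA_iR_{i-1}=I-R_N$ turns (2) into
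$$\widehat\Gamma_k-\Gamma_k=-\Gamma_kR_N+\sum_tb_t^k\omega_t^k+\sum_t\epsilon_{t+1}^k\omega_t^k. \tag{6}$$

Define the matrix $\Xi_k$ by $\phi(u-x_n^k/h)=\Xi_k\phi(u)$. It is $\mathcal F_n$-measurable and $O_*(1)$. The polynomial $u\mapsto(\widehat G-G)(\theta^*+hu)$ has coefficient matrix $\mathcal E=K^{-1}\sum_k(\widehat\Gamma_k-\Gamma_k)\Xi_k$.

The first two terms of (6) contribute $O_*(h^{q+1})$ to $\mathcal E$; for the first, use Lemma 4 and $h\ge\eta_n$. The terms $\epsilon_{t+1}^k\omega_t^k\Xi_k$ are $O_*(1/n)$, and they are martingale differences in the lexicographic order of $(t,k)$. There are at most $nK$ of them. By (4) and Jensen's inequality over $k$,
$$\mathcal E=O_*\big(h^{q+1}+(nK)^{-1/2}\big). \tag{7}$$

*Part (i).* Here $nK\ge n^{2(q+1)\alpha}$, so $\mathcal E=O_*(h^{q+1})$. As $G(\theta^*)=0$, the objective in (3) is $O_*(h^{q+1})$ at $\theta^*$, and hence at $\tilde\theta$. Thus $\tilde\theta-\theta^*=O_*(h)$ and $\widehat G(\tilde\theta)=O_*(h^{q+1})$.

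By (7) and Taylor's theorem, $\nabla F(\tilde\theta)=O_*(h^{q+1})$. Strong convexity then gives $\tilde\theta-\theta^*=O_*(h^{q+1})$. Therefore
$$\widehat H_{q,n}-H=\nabla(\widehat G-G)(\tilde\theta)+\nabla G(\tilde\theta)-\nabla G(\theta^*)=O_*(h^q)=O_*(n^{-q\alpha}).$$

*Part (ii).* Now $\widehat G$ and $G$ are affine. By (7), the error is $O_*(h+(nKh^2)^{-1/2})$. This suffices, since $nKh^2\ge n\eta_n\asymp s_T$ and $h\lesssim\sqrt{\eta_n}\lesssim s_T^{-1/2}$.

*Part (iii).* We may assume that $T$ is large. Sums run over $T^{1/4}\le t\le T^{1/2}$, where $\bar x_t=O_*((Kt)^{-1/2})$. Let $V=K\sum\bar x_t\bar x_t^\top$ and $Z=K\sum\bar g_{t+1}\bar x_t^\top$. By (4) and (5), $Z=HV+O_*(\sqrt{\log T})$. Summing the increments of $K(t+\gamma)\bar x_t\bar x_t^\top$ gives
$$V-D(Z+Z^\top)+DK\sum\eta_{t+1}\bar g_{t+1}\bar g_{t+1}^\top=O_*(1).$$

The vector $\sqrt K(\bar g_{t+1}-\bar\epsilon_{t+1}^{\,*})$ is $O_*(1)$ and has $L^2$ norm $O(t^{-1/4})$. By interpolation, its $L^4$ norm is $O(t^{-c})$. The last term on the left therefore equals $DS\sum\eta_{t+1}$ up to an error bounded in $L^2$. With $B=DH-I/2\succ0$, we obtain
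$$BV+VB=DS\sum\eta_{t+1}+O_{L^2}(\sqrt{\log T}).$$
By Chebyshev's inequality, the right side is at least $c(\log T)I$ with probability $1-O(1/\log T)$. Evaluating the left side at a bottom eigenvector of $V$ gives $\lambda_{\min}(V)\gtrsim\log T$ on that event.

Centering at $\bar\theta_T$ instead of $\theta^*$ changes $V$ and $Z$ by $O_*(1)$. The error is thus $O_*((\log T)^{-1/2})$ outside an event of probability $O(1/\log T)$. The truncation does not increase the error, and it bounds the error by $3L$. This proves (iii).

*The last assertion.* Note that $q\alpha/\nu\ge\alpha/(4\alpha-1)\ge1-\alpha$, where the second inequality is $(2\alpha-1)^2\ge0$. Hence $K^{-q\alpha/\nu}\lesssim s_T^{-1/2}$ if $\alpha<1$ and $K>\sqrt T$. The same holds if $\alpha=1$ and $K>(\log T)^2$, because then $q\alpha/\nu\ge1/3$. So (i) gives the claimed bound whenever (ii) and (iii) do not apply. ∎

### A.4. Proofs of Theorems 2 and 3

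All examples have identical clients with loss $F(\theta)+\xi^\top\theta$, where $\xi\sim\mathcal N(0,I)$. Coordinates of $\theta$ are written $\theta_{(j)}$. Let $\lambda=(\mu+L)/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$.

Denote by $\mathrm P_0$ the law of the run for $F^0(\theta)=\lambda|\theta|^2/2$ and $\theta_0=0$. If $\mathrm P_1$ is the law for another risk $F^1$, the chain rule gives
$$\mathrm{KL}(\mathrm P_0\|\mathrm P_1)=\frac12\sum_{t<T}\sum_k\mathrm E_0|\nabla(F^1-F^0)(\theta_t^k)|^2. \tag{8}$$
If this is at most $1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. Any estimator then misses its target by at least half the distance between the two targets, with probability at least $3/8$ under one of the two laws.

*Proof of Theorem 2.* Put $\delta=\psi^{1/q}\le1$, and let $F^1=F^0+\Psi(\theta_{(1)})$ with
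$$\Psi'(x)=c_1\delta^qx\,\chi(x/\delta).$$
The derivatives of $\Psi$ of orders $2,\dots,q+2$ are $O(c_1)$, so both problems lie in $\mathcal P_q$ for small $c_1$. Both have $\theta^*=0$, and their Hessians differ by $c_1\psi$. Since $|\Psi'(x)|\le c_1\delta^q\min\{|x|,\delta\}$, Lemma 1 and (8) give
$$\mathrm{KL}\lesssim c_1^2\delta^{2q}K\sum_{t\le T}\Big(\min\{\delta^2,\eta_t^2\}+\frac{\eta_t}K\Big)\lesssim c_1^2\big(K\delta^{\nu/\alpha}+\delta^{2q}s_T\big)\le2c_1^2.$$
Here we used $\sum_t\min\{\delta^2,\eta_t^2\}\lesssim\delta^{2-1/\alpha}$. Taking $c_1$ small proves $\mathcal R\gtrsim\psi$.

If $K\le T^\nu$, then $T^{-q\alpha}\lesssim\psi$, and Theorem 1 gives the matching upper bound. ∎

*Proof of Theorem 3(i).* Following Ni and Huo (2026), we compare two quadratics, with $F^1=F^0+\varepsilon\theta_{(1)}^2/2$. Solving the linear recursion under $\mathrm P_0$ gives
$$\sum_k\mathrm E_0(\theta_{t,(1)}^k)^2=\sum_{j\le t}\eta_j^2\prod_{i=j+1}^t(1-\lambda\eta_i)^2\operatorname{tr}\mathbf C^{2(t-j+1)}\lesssim\eta_t+\eta_t^2\operatorname{tr}\mathbf C^2.$$
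We used $\operatorname{tr}\mathbf C^{2(i+1)}\le1+\rho^{2i}\operatorname{tr}\mathbf C^2$, and Lemma 1 with one client to bound the contribution of the term $1$. Thus (8) is $\lesssim\varepsilon^2(s_T+\operatorname{tr}\mathbf C^2)$. Take $\varepsilon=c_1(s_T+\operatorname{tr}\mathbf C^2)^{-1/2}$ with $c_1$ small. ∎

*Proof of Theorem 3(ii).* All clients share one iterate $\theta_t$. The differences $g_t^k-\bar g_t$ are independent of $(\bar g_t)_t$, and their law does not depend on $F$. It therefore suffices to study $(\bar g_t)_t$.

Start at the first unit vector. Put $\zeta_t=\prod_{j\le t}(1-\lambda\eta_j)$ and $\delta=\lambda\eta_T\zeta_T/3$. The points $\zeta_0,\dots,\zeta_{T-1}$ and $0$ are at least $3\delta$ apart, and $\log(T/\delta)\lesssim s_T$. Let $\lambda_0=\lambda$ and $\lambda_1=\lambda+(L-\mu)/4$. For $i\in\{0,1\}$ and $u\in\mathbb R^T$, define
$$F^{i,u}(\theta)=F^0(\theta)+\frac{\lambda_i-\lambda}2\theta_{(2)}^2+\theta_{(2)}\chi(\theta_{(2)})\sum_{t=1}^Tu_t\,\chi\Big(\frac{\theta_{(1)}-\zeta_{t-1}}\delta\Big).$$
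If $\max_t|u_t|\le c\delta^{q+2}$, this problem lies in $\mathcal P_q$, with $\theta^*=0$ and $H_{22}=\lambda_i$.

Consider an auxiliary linear run driven by the same noise. Its coordinates other than the second evolve as for $F^0$, while
$$\bar g_{t,(2)}=\lambda_i\theta_{t-1,(2)}+u_t+\bar\xi_{t,(2)}.$$
In vector form, $u+\bar\xi_{(2)}=B_i\bar g_{(2)}$, where $B_i$ is unit lower triangular with $(t,j)$ entry $\lambda_i\eta_j$ for $j<t$. The corresponding entry of $B_i^{-1}$ is $-\lambda_i\eta_j\prod_{j<m<t}(1-\lambda_i\eta_m)$. Hence $|B_i|\le T$ and $|B_i^{-1}|\le T$. We may therefore draw, independently of the noise,
$$u\sim\mathcal N\big(0,\;K^{-1}(T^2B_iB_i^\top-I)\big).$$
Then $\bar g_{(2)}\sim\mathcal N(0,T^2K^{-1}I)$, independently of the other coordinates. So the auxiliary run has the same law for $i=0$ and $i=1$.

In this run, the maxima over $t$ of $|u_t|$, $|\theta_{t,(1)}-\zeta_t|$ and $|\theta_{t,(2)}|$ have $L^2$ norms $\lesssim T^3/\sqrt K$. Suppose that $\log K\ge\Lambda s_T$ with $\Lambda$ large. Then, with probability at least $0.9$, these maxima are below $c\delta^{q+2}$, $\delta/2$ and $1/2$, respectively. On that event $F^{i,u}$ belongs to the class, and its run coincides with the auxiliary run by induction on $t$.

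Applied to the auxiliary run, any estimator of $H_{22}$ misses $\lambda_i$ by at least $(L-\mu)/8$ with probability at least $1/2$, for one of the two values of $i$. For some admissible $u$, it therefore does so on the actual run with probability at least $0.4$. ∎

### A.5. Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* A sample covariance is unchanged by subtracting $\nabla F_k(\theta^*)$ from each gradient. For $t>T/2$, we have $g_t^k-\nabla F_k(\theta^*)=\epsilon_t^k+O_*(h_T)$, and the time average of this quantity is $O_*(T^{-1/2}+h_T)$. Also $\mathrm E(\epsilon_t^k\epsilon_t^{k\top}\mid\mathcal F_{t-1})=S_k+O_*(h_T)$. By (4),
$$\widehat S-S=O_*\big(h_T+(KT)^{-1/2}+T^{-1}\big)=O_*(\psi+T^{-\alpha}).$$
Theorem 1 now gives the upper bound. In the two problems used for Theorem 2, $S=I$ and $\Sigma_{11}=H_{11}^{-2}$, which gives the lower bound. Finally, $T^{-\alpha}\lesssim\psi$ when $K\le T^{\nu/q}$. ∎

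*Proof of Theorem 4.* Let $\check x,\check g,\check\epsilon,\check\epsilon^*$ be the averages over $1\le t\le T$ of $\bar x_{t-1},\bar g_t,\bar\epsilon_t,\bar\epsilon_t^{\,*}$.

(i) Lemma 1 gives $\check g=H\check x+\check\epsilon+O_*(T^{-1}\log T)$ and $\check g=O_*((KT)^{-1/2}+T^{-1}\log T)$. Hence
$$\hat\theta^{\rm os}-\theta^\circ=(H^{-1}-\widehat H^{-1})\check g-H^{-1}(\check\epsilon-\check\epsilon^*)+O_*(T^{-1}\log T).$$
Theorem 1 gives $\widehat H^{-1}-H^{-1}=O_p(\psi)$. Assumption 2.4 gives
$$KT\,\mathrm E|\check\epsilon-\check\epsilon^*|^2\lesssim(KT)^{-1/2}+T^{-1}\log T.$$
Since $(KT)^{-1/4}\lesssim\psi$ for $K\le T$, the expansion follows. Lyapunov's central limit theorem applied to $\theta^\circ$ gives the normal limit.

(ii) Use the pair from Theorem 3(i), for which now $\varepsilon\asymp(\log T)^{-1/2}$. In both problems, $\theta^\circ$ is the full-sample M-estimator. As a function of the run, its first coordinate is $\check x_{(1)}-\check g_{(1)}/\lambda$ under $\mathrm P_0$ and $\check x_{(1)}-\check g_{(1)}/(\lambda+\varepsilon)$ under $\mathrm P_1$. These two functions differ by at least $c\varepsilon|\check g_{(1)}|$.

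Under $\mathrm P_0$, $T\check g_{(1)}$ is a linear combination of the independent Gaussian variables $\bar\xi_{j,(1)}$. The coefficient of $\bar\xi_{j,(1)}$ is at least $1-\lambda\eta_j(T-j)$, which is at least $1/2$ for $j\ge(1-c)T$. Thus $\check g_{(1)}$ is centered Gaussian with variance $\gtrsim(KT)^{-1}$.

Let $E_i$ be the event that $\hat\theta_{(1)}$ is within $c'(KT\log T)^{-1/2}$ of the function corresponding to $\mathrm P_i$. For small $c'$, we have $\mathrm P_0(E_0\cap E_1)\le1/4$. Since the total variation distance is at most $1/4$,
$$\mathrm P_0(E_0)+\mathrm P_1(E_1)\le\mathrm P_0(E_0)+\mathrm P_0(E_1)+\tfrac14\le\tfrac32.$$
Hence $\mathrm P_i(E_i)\le3/4$ for some $i$. ∎
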